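# Complete learning with limited histories: a proof by two deviations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gibson (2024) studies agents who observe only the preceding action and are unsure of their place in line. His main result is that learning is complete, provided the decision thresholds converge. I give a short proof by checking that no agent wants to make either of two deviations. The proof covers every equilibrium, uses no symmetry of the signals, and derives the convergence of the thresholds instead of assuming it. It applies whenever agents put positive probability on their true position. When that probability is zero, I show that the conclusion depends on the order of limits.

## 1 Introduction

Since Banerjee (1992) [2] and Bikhchandani, Hirshleifer and Welch (1992) [4], a basic question about social learning has been whether agents who watch one another eventually act correctly. With unbounded signals the usual explanation rests on imitation. An agent can copy her predecessor and can sometimes do better, so mistakes become steadily rarer.

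Positional uncertainty breaks this reasoning. A diner who arrives late, but suspects that she is early, trusts the previous customer too little and may do worse than if she had copied him. Her choice also depends on how later diners behave, since she might be one of them. The equilibrium therefore cannot be found by forward induction.

Gibson (2024) [5] obtains complete learning in three settings: with a full history, with a history of one action, and with a history of one action and an uncertain position (his Propositions 10–12). The last is his main result. Its proof expands the difference between successive threshold likelihood ratios and passes to the limit. It uses lemmas on symmetry, stochastic dominance and the convergence of action probabilities, and it assumes that the thresholds converge.

The purpose of this paper is to replace that analysis with two incentive constraints.

1. No agent prefers the equilibrium rule that performs best on average across positions. Adding up these constraints shows that the positions she does not occupy contribute at most $1/(N-1)$ to her perceived gain over copying.
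2. No agent prefers to copy her predecessor except after an extreme signal. Given the first constraint, this is a linear contraction for the probability of error.

No recursion for the thresholds is needed.

### 1.1 Related literature

Learning from a full history with unbounded signals is due to Smith and Sørensen (2000) [11]. Observation of the immediate predecessor, with known positions, is treated by Lobel et al. (2007) [8] and by Rosenberg and Vieille (2019) [10].

Comparing an agent with an improved imitator is the improvement principle of Banerjee and Fudenberg (2004) [3] and Acemoglu et al. (2011) [1]. The latter construct a nonlinear improvement function, while Kartik et al. (2022) [7] use continuity and compactness. My second deviation is an instance of this principle in which the comparison rule is held fixed, so that the bound is linear. The rule is essentially the two-state test of Hellman and Cover (1970) [6]. I claim no new idea for known positions.

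Apart from [5], the closest work is Monzón and Rapp (2014) [9]. They prove learning under positional uncertainty for general stationary sampling rules, with performance averaged over positions. The idea of summing over positions, so that observers and observed perform almost equally well, is theirs. Gibson's statement concerns each late agent, and an average does not control that. The step added here is the first deviation, which turns the sum into a bound for each agent separately.

## 2 Model

The model is that of [5]. The state $\omega\in\{l,h\}$ has a flat prior. Agents $0,1,\dots,N$, with $N\ge2$, choose actions $a_n\in\{0,1\}$ in order. Action 1 is correct in state $h$ and action 0 in state $l$. A correct action pays 1 and a wrong one pays 0.

### 2.1 Private signals

Given $\omega$, the signals $\theta_n\in[-1,1]$ are independent with distribution $F_\omega$. No interior signal rules out a state.

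**(A1)** The densities $f_l,f_h$ are continuous, and positive on $(-1,1)$.

**(A2)** The likelihood ratio $\Lambda=f_h/f_l$ is strictly increasing.

**(A3)** $\Lambda(\theta)\to0$ as $\theta\to-1$, and $\Lambda(\theta)\to\infty$ as $\theta\to1$.

Thus $\Lambda$ extends to an increasing homeomorphism from $[-1,1]$ onto $[0,\infty]$. These three assumptions are maintained throughout. Gibson also imposes the following one, which I use only where it is named.

**(A4)** $f_l(\theta)=f_h(-\theta)$.

### 2.2 Observable histories

Agent 0 knows that she is first and acts optimally on her signal. With a *full history*, agent $n$ knows her position and sees $a_0,\dots,a_{n-1}$.

With a *limited history*, agent $n\ge1$ sees only $a_{n-1}$. She assigns probability $\gamma\in[0,1]$ to her true position and divides the rest equally among the other positions in $\{1,\dots,N\}$. Her weight on position $i$ is therefore

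$$\mu^n_i=\mu+\lambda\,\mathbf 1\{i=n\},\qquad \mu=\frac{1-\gamma}{N-1},\qquad \lambda=\gamma-\mu .$$

Positions are known when $\gamma=1$. Note that $\lambda>0$ exactly when $\gamma N>1$.

### 2.3 Equilibrium

With a full history, each agent takes the action more likely to be correct. She plays 1 above the threshold $\hat\theta_n$ given by $\Lambda(\hat\theta_n)=(1-\pi_n)/\pi_n$, where $\pi_n=\Pr(h\mid a_0,\dots,a_{n-1})$.

With a limited history, a *rule* is a measurable map $\sigma(a,\theta)\in\{0,1\}$ of the observed action and the signal. Rules $\sigma_1,\dots,\sigma_N$ generate the actions $a_n=\sigma_n(a_{n-1},\theta_n)$. Agent $n$ believes that the action she observes has distribution

$$p_n(a|\omega)=\sum_{i=1}^N\mu_i^n\Pr(a_{i-1}=a\mid\omega).$$

The rules form an *equilibrium* if each $\sigma_n$ plays 1 when $p_n(a|h)f_h(\theta)>p_n(a|l)f_l(\theta)$ and plays 0 when the reverse strict inequality holds. The thresholds $\bar\theta_n$, used after seeing 1, and $\underline\theta_n$, used after seeing 0, then satisfy Gibson's equations

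$$\Lambda(\bar\theta_n)=\frac{p_n(1|l)}{p_n(1|h)},\qquad \Lambda(\underline\theta_n)=\frac{p_n(0|l)}{p_n(0|h)}.\tag{1}$$

A ratio $0/0$ imposes no restriction. An equilibrium is *symmetric* if it uses thresholds with $\underline\theta_n=-\bar\theta_n$ for all $n$. Under (A4) one always exists (Lemma 2).

Fix an equilibrium and let $e_n=\Pr(a_n\text{ is wrong})$. Define the *gain* of a rule over copying in position $i$, and its total gain, by

$$g_i(\sigma)=e_{i-1}-\Pr\big(\sigma(a_{i-1},\theta_i)\text{ is wrong}\big),\qquad G(\sigma)=\sum_{i=1}^N g_i(\sigma).$$

Here $a_{i-1}$ always has its equilibrium distribution. With a limited history, $g_n(\sigma_n)=e_{n-1}-e_n$. Moreover, $\sigma_n$ minimizes the probability of error under $p_n$, so it maximizes the perceived gain

$$V_n(\sigma)=\sum_{i=1}^N\mu_i^n g_i(\sigma)=\lambda g_n(\sigma)+\mu G(\sigma).\tag{2}$$

### 2.4 Social learning

*Complete learning* means that $\Pr(a_n=1|h)\to1$ and $\Pr(a_n=0|l)\to1$. Equivalently, $e_n\to0$.

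Under positional uncertainty the equilibrium depends on $N$, which must grow with $n$. Unless stated otherwise, limits as $n\to\infty$ in the limited-history model are **uniform over all $N\ge n$ and all equilibria**. This covers both taking $n=N$ and letting $N\to\infty$ first.

## 3 The linear case

Gibson's example, $F_h(\theta)=\frac14(1+\theta)^2$ and $F_l(\theta)=1-\frac14(1-\theta)^2$, illustrates the argument. Fix $u\in(0,\frac12)$. Consider the rule that plays 0 if $\theta<-1+2u$, plays 1 if $\theta>1-2u$, and otherwise copies. In either state it repairs a wrong action with probability $w=2u-u^2$ and spoils a correct one with probability $u^2\le w^2$.

An agent who knows her position does at least as well as this rule. Hence

$$e_n\le(1-w)e_{n-1}+w^2,\qquad\text{and so}\qquad e_n\le(1-w)^n+w .$$

Since $w$ can be arbitrarily small, learning is complete.

An agent who is unsure of her position maximizes (2) instead. She might accept a poor gain $g_n$ in her true position in exchange for a large $\mu G$. As $G$ has $N$ terms and $\mu$ is of order $1/N$, this effect is not obviously small. The first deviation shows that $G\le1$ for every equilibrium rule when $\lambda>0$, and the contraction survives.

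## 4 The general case

The full history serves as a baseline. The first result is Proposition 10 of [5].

**Proposition 1.** *With a full history, learning is complete. Almost surely, $\hat\theta_n\to-1$ in state $h$ and $\hat\theta_n\to1$ in state $l$.*

The next is the main result. For $\gamma=1$ it gives Proposition 11 of [5]. For $0<\gamma<1$ it gives Proposition 12, without the hypothesis that the limits exist.

**Proposition 2.** *With a limited history and any $\gamma\in(0,1]$, learning is complete, $\bar\theta_n\to-1$ and $\underline\theta_n\to1$. More precisely, for each $\varepsilon>0$ there is a $w\in(0,1)$, depending only on $\varepsilon$ and the signal distributions, such that every equilibrium with $N>1/\gamma$ satisfies*

$$e_n\le(1-w)^n+\frac{\varepsilon+\mu/w}{\lambda},\qquad 0\le n\le N.\tag{3}$$

Gibson's model also admits $\gamma=0$, where each agent is certain that she is not in her true position. His conclusion needs a qualification at this endpoint.

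**Proposition 3.** *Let $\gamma=0$, and take any sequence of limited-history equilibria with $N\to\infty$.*

*(i) The average error $\frac1N\sum_{i<N}e_i$ tends to 0. Also $\bar\theta_n\to-1$ and $\underline\theta_n\to1$, uniformly over $1\le n\le N$.*

*(ii) For each fixed $n$, $e_n\to e_0>0$.*

*(iii) If (A4) holds and the equilibria are symmetric, then $e_n\to0$ whenever $n/N$ stays bounded away from zero.*

So at $\gamma=0$ the thresholds always have the claimed limits, but complete learning is false if $N\to\infty$ is taken first. The proof in [5] works with symmetric equilibria and treats individual action probabilities as having the same limit as their average. On that reading, (i) gives its conclusion. Part (iii) gives the conclusion for $n=N$ with no convergence hypothesis.

## 5 Concluding remarks

Each deviation handles one feature of the model. Unbounded signals supply a rule that repairs mistakes far more readily than it creates them. The form of the beliefs makes the term $\mu G$ common to all agents, which allows it to be bounded by comparing their rules. The bound (3) follows from these two facts alone, and the limits of the thresholds follow from (3). I do not claim that (3) gives the sharp rate of learning.

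## A1. Appendix

Throughout, $\varepsilon>0$ is arbitrary. Lemma 1, proved in A2, provides a number $w\in(0,1)$ and a rule $\tau$ such that

$$g_i(\tau)\ge w(e_{i-1}-\varepsilon)\qquad\text{for all }i.\tag{4}$$

**Proof of Proposition 1.** Agent $n$ could use $\tau$, so $e_n\le(1-w)e_{n-1}+w\varepsilon$. Hence $e_n\le(1-w)^n+\varepsilon$, and $e_n\to0$.

Thus $a_n\to\mathbf 1\{\omega=h\}$ in probability, so the infinite sequence of actions determines the state almost surely. Lévy's upward theorem states that $\Pr(B|\mathcal F_n)\to\Pr(B|\mathcal F_\infty)$ almost surely when the $\sigma$-fields $\mathcal F_n$ increase to $\mathcal F_\infty$. It gives $\pi_n\to\mathbf 1\{\omega=h\}$ almost surely, and the limits of $\hat\theta_n$ follow. $\square$

**Proof of Proposition 2.** Let $N>1/\gamma$, so that $\lambda>0$.

*First deviation.* Choose $k\in\{1,\dots,N\}$ to maximize $G(\sigma_k)$. Agent $n$ weakly prefers $\sigma_n$ to $\sigma_k$, so (2) gives

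$$\lambda\big(g_n(\sigma_n)-g_n(\sigma_k)\big)\ \ge\ \mu\big(G(\sigma_k)-G(\sigma_n)\big)\ \ge\ 0 .$$

Hence $g_n(\sigma_k)\le g_n(\sigma_n)=e_{n-1}-e_n$. Summing over $n$ gives $G(\sigma_k)\le e_0-e_N\le1$. By the choice of $k$, we have $G(\sigma_n)\le1$ for every $n$.

*Second deviation.* Agent $n$ also weakly prefers $\sigma_n$ to $\tau$. By the bound just proved and (4),

$$\lambda(e_{n-1}-e_n)+\mu\ \ge\ V_n(\sigma_n)\ \ge\ V_n(\tau)\ \ge\ w\Big(\sum_{i}\mu^n_ie_{i-1}-\varepsilon\Big)\ \ge\ w(\lambda e_{n-1}-\varepsilon).$$

That is,

$$e_n\le(1-w)e_{n-1}+\frac{w\varepsilon+\mu}{\lambda},$$

and iteration gives (3). As $n\to\infty$ with $N\ge n$, we have $\mu\to0$ and $\lambda\to\gamma$, so the right side of (3) tends uniformly to $\varepsilon/\gamma$. Since $\varepsilon$ is arbitrary, $e_n\to0$.

*Thresholds.* The convergence is uniform, so the averages $\frac1N\sum_{i<N}e_i$ also tend to zero. Therefore

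$$p_n(1|l)+p_n(0|h)=2\Big(\lambda e_{n-1}+\mu\sum_{i<N}e_i\Big)\to0 .$$

By (1), $\Lambda(\bar\theta_n)\to0$ and $\Lambda(\underline\theta_n)\to\infty$. Thus $\bar\theta_n\to-1$ and $\underline\theta_n\to1$. $\square$

**Proof of Proposition 3.** (i) Put $q_N(a|\omega)=\frac1N\sum_{i<N}\Pr(a_i=a|\omega)$, and consider any subsequence along which $q_N$ has a limit $q$. Since $\gamma=0$, we have $|p_n-q_N|\le1/(N-1)$, so $p_n\to q$ uniformly in $n$.

Let $\rho$ be the rule that plays 1 exactly when $q(a|h)f_h(\theta)\ge q(a|l)f_l(\theta)$, and let

$$D_N(a)=\{\theta\in(-1,1):\ \sigma_n(a,\theta)\ne\rho(a,\theta)\text{ for some }1\le n\le N\}.$$

If $q(a|h)+q(a|l)>0$, then by (A1) and (A2) at most one interior $\theta$ produces a tie in the definition of $\rho$. Every other $\theta$ lies outside $D_N(a)$ for large $N$, so $\Pr(\theta\in D_N(a)|\omega)\to0$ by dominated convergence. If instead $q(a|h)+q(a|l)=0$, then $q_N(a|\omega)\to0$ in both states. It follows that

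$$\frac1N\sum_{n=1}^N|g_n(\rho)-g_n(\sigma_n)|\ \le\ \frac12\sum_{a,\omega}q_N(a|\omega)\Pr(\theta\in D_N(a)|\omega)\ \to\ 0 .$$

Since $\sum_n g_n(\sigma_n)=e_0-e_N$, this gives $G(\rho)/N\to0$.

For a fixed rule $\sigma$, the quantity $G(\sigma)/N$ is its gain over copying when the observed action has distribution $q_N$. This is linear in $q_N$, so it converges to the gain under $q$, which $\rho$ maximizes. By (4),

$$0=\lim\frac{G(\rho)}N\ \ge\ \lim\frac{G(\tau)}N\ \ge\ w\Big(\frac{q(1|l)+q(0|h)}2-\varepsilon\Big).$$

As $\varepsilon$ is arbitrary, $q(1|l)=q(0|h)=0$. This holds for every subsequential limit, so $q_N(1|l)$ and $q_N(0|h)$ tend to zero. Their mean is the average error. The claim about thresholds follows from (1) and $|p_n-q_N|\le1/(N-1)$.

(ii) By the limits of the thresholds, each of the agents $1,\dots,n$ copies with probability tending to one. So $e_n\to e_0=\frac12\int\min(f_l,f_h)>0$.

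(iii) By symmetry, each agent has the same probability of error in both states. Let $r_N=\max_n\Lambda(\bar\theta_n)$, which tends to zero by (i). For large $N$, (A2) gives $F_h(\bar\theta_n)\le r_NF_l(\bar\theta_n)$. Hence

$$e_n=e_{n-1}\big(1-F_l(\bar\theta_n)\big)+(1-e_{n-1})F_h(\bar\theta_n)\le\max(e_{n-1},r_N).$$

Iterating gives $e_n\le\max(\min_{i<n}e_i,\ r_N)$. Finally, $\min_{i<n}e_i\le\frac Nn\cdot\frac1N\sum_{i<N}e_i$, which tends to zero by (i). $\square$

## A2. Useful Lemmas

**Lemma 1.** *For each $\varepsilon>0$ there are a number $w\in(0,1)$ and a rule $\tau$, depending only on $\varepsilon$ and the signal distributions, that satisfy (4).*

*Proof.* Define $s$ and $t$ by $F_l(s)=w=1-F_h(t)$. As $w\to0$, we have $s\to-1$ and $t\to1$. By (A3) we can fix $w$ so small that $s<t$, that $f_h\le\varepsilon f_l$ below $s$, and that $f_l\le\varepsilon f_h$ above $t$. Then $F_h(s)\le\varepsilon w$ and $1-F_l(t)\le\varepsilon w$.

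Let $\tau$ play 0 below $s$, play 1 above $t$, and copy in between. Given the state, $\theta_i$ is independent of $a_{i-1}$. So in either state $\tau$ repairs a wrong action with probability $w$ and spoils a correct one with probability at most $\varepsilon w$. Therefore $g_i(\tau)\ge we_{i-1}-\varepsilon w$. $\square$

The last lemma is not used in the proofs above. It shows that the statements about equilibria in Gibson's model are not vacuous.

**Lemma 2.** *Under (A4), a symmetric equilibrium exists for every $N\ge2$ and $\gamma\in[0,1]$.*

*Proof.* Given $x\in[-1,1]^N$, let agent $n$ use the thresholds $\bar\theta_n=x_n$ and $\underline\theta_n=-x_n$. Agent 0 has threshold 0. By symmetry, $p_n(1|l)$ and $p_n(0|h)$ have a common value $m_n(x)$, which is continuous in $x$. The map with coordinates $\Lambda^{-1}\big(m_n(x)/(1-m_n(x))\big)$ sends $[-1,1]^N$ continuously into itself, so it has a fixed point by Brouwer's theorem. Since $\Lambda(-\theta)=1/\Lambda(\theta)$, a fixed point satisfies both equations in (1). $\square$
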